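# CONVERGENCE WITHOUT AN EXPLORATION FLOOR: THE REACH OF RANK-WEIGHTED GAUSSIAN MIXTURE SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2026) derived the almost sure convergence of the adaptive Gaussian mixture (AGM) sampler from an *exploration floor*, a non-summable lower bound on its density, and showed that with bandwidths $\sigma_j=a/(\log j)^g$ the guarantee is lost beyond $g=1/2$. We ask what the mixture weights can achieve once the floor is gone. We study truncated Gaussian mixtures on $[-1,1]^n$, centered at all past points, with deterministic bandwidths decreasing to zero and weights that never favor a worse point. Suppose each point in a fixed worst fraction of the history has weight of order $u_j/j$, with $u_j$ deterministic and nonincreasing. An explicit length $R$, the *reach*, then governs convergence. On a continuous objective the best value tends almost surely to the value of a point that is optimal within distance $R$. A nondegenerate interior peak that is the unique optimum within some larger distance traps the sampler with positive probability. Hence the sampler converges on every continuous objective if and only if $R\ge2\sqrt n$. The weights can place the critical exponent anywhere in $[1/2,1]$ and no higher: a schedule admits universally convergent rank-monotone weights exactly when $\sum_j\sigma_j/j=\infty$.

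2020 *Mathematics Subject Classification.* Primary 90C26; Secondary 60J80, 68W50.
*Key words and phrases.* Global optimization, Gaussian mixture, rank selection, almost sure convergence, branching random walk.

## 1. Introduction

The classical way to prove that a random search finds a global optimum is to show that it keeps a sufficient chance of jumping there in one step [3]. The $\epsilon$-greedy guarantee [5] for the tree-structured Parzen estimator (TPE) [4] is of this kind. Lee [1] formalized the property as a persistent exploration floor and applied it to the AGM algorithm [2], which perturbs one of its $M$ best points by Gaussian noise. On $[-1,1]^n$, with the log-decay schedule $\sigma_j=a/(\log j)^g$, AGM is guaranteed to converge exactly when $g<1/2$, or $g=1/2$ and $a^2\ge2n$. The default schedule in the experiments of [1] has $g=1$, and the remedy proposed there is to add a uniform component.

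The AGM mixture also has weights, which [1] sets to $1/M$ on the elite. A point that lands in a valley is therefore never used again, and every valley must be crossed in a single jump. If such points keep a little weight, they can serve as stepping stones. The question is whether this matters, since a stepping stone competes with an ever larger history while the steps shrink.

Several lines of work come close. Power-law rank selection has been analyzed for fixed-size populations on discrete benchmarks [6] and is used in archive-based program search [7]. Evolutionary annealing [8] selects parents from the whole history, using Boltzmann factors and the volumes of a spatial partition. With uniform weights our sampler ignores the objective and becomes a kernel Pólya urn, that is, a branching random walk on a random recursive tree [9]. For that process on Euclidean space, Hilbert [10] and Christensen et al. [11] give sufficient conditions for the limit to have compact support. Valley crossing by small unfit subpopulations is familiar in population genetics [12]. Our criterion is modeled on Hajek's theorem for simulated annealing [13], with the width of a valley in place of its depth. We know of no earlier necessary and sufficient condition that couples rank weights with a vanishing bandwidth.

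Three questions guide the paper. **RQ1 (reach):** how wide a valley do given weights and bandwidths cross with probability one? **RQ2 (limits):** which schedules can be rescued by a choice of weights? **RQ3 (cost):** does the rescue slow the final approach to the optimum?

*First*, for weights whose worst fraction has a common order of magnitude, we compute the reach and prove matching convergence and trapping results (Theorem 3.3 and Proposition 3.5). Convergence needs only a continuous objective, while trapping is proved at nondegenerate peaks. *Second*, we obtain exact thresholds for power-law, quantile and other weights (Table 1). We also show that no rank-monotone weights, even adaptive ones, converge on every continuous objective when $\sum_j\sigma_j/j<\infty$ (Corollary 3.8). Thus $g=1$ is the last exponent that can be rescued. *Third*, AGM converges at $g=1$ if a slowly vanishing fraction of its parents is drawn from the whole history. At a unique nondegenerate optimum, this variant has the same rescaled limit law for the optimality gap as convergent AGM (Proposition 3.10).

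Section 2 fixes the setting, Section 3 contains the results, and Section 4 discusses their scope. The trapping proof is in Appendix A.

## 2. Preliminaries

2.1. **Rank-monotone samplers.** We maximize $r$ over $Q=[-1,1]^n$. The first $j_0\ge2$ points are independent and uniform on $Q$. At step $j\ge j_0$ the history is sorted by decreasing value as $q^j_{[1]},\dots,q^j_{[j]}$, with ties resolved by age. The *parent* is $q^j_{[i]}$ with probability $\alpha^j_i$, where
$$\alpha^j_1\ge\dots\ge\alpha^j_j\ge0,\qquad\sum_i\alpha^j_i=1.$$
Given the parent $y$, the point $q^{j+1}$ has law $K_j(y,\cdot)$, which is $N(y,\sigma_j^2I)$ conditioned on $Q$.

Let $\mathcal F_j$ be generated by the first $j$ points and their parentage. The weights may be any $\mathcal F_j$-measurable variables as above. We call this a *rank-monotone sampler*. Write $\alpha^j(E)$ for the total weight of the points in $E$. Monotonicity gives
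$$\alpha^j_1+\dots+\alpha^j_i\ge i/j,\qquad\alpha^j_i\le1/i.\tag{1}$$

For $M\le j_0$ and rates $u_j\in[0,1]$, *recycled AGM* has weights
$$\alpha^j_i=\frac{1-u_j}{M}\mathbf 1\{i\le M\}+\frac{u_j}{j}.\tag{2}$$
The case $u\equiv0$ is the truncated AGM of [1], where the constant $a$ is written $c\sqrt M$.

2.2. **Assumptions.** The following hold throughout.

**Assumption 1.** *The objective $r$ is continuous on $Q$.*

**Assumption 2.** *The bandwidths $\sigma_j>0$ are deterministic, nonincreasing, and tend to zero.*

Put $r^*=\max_Qr$, $Y_j=\max_{i\le j}r(q^i)$ and $Y_\infty=\lim_jY_j$. A sampler is *universally convergent* if $Y_\infty=r^*$ a.s. for every continuous $r$. A *nondegenerate peak* is an interior local maximizer near which $r$ is $C^2$ with negative definite Hessian. Open and closed balls are written $B_\rho(x)$ and $\bar B_\rho(x)$. The letters $c,C$ denote positive constants that may change between occurrences.

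2.3. **Kernel estimates.** Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density. If $\sigma_j\le1$, the normalizer of $K_j$ is at least $3^{-n}$. The density of $K_j(y,\cdot)$ at $q\in Q$ therefore lies between $\varphi_{\sigma_j}(q-y)$ and $3^n\varphi_{\sigma_j}(q-y)$.

**Lemma 2.1.** *Let $\sigma_j\le1$, $y,z\in Q$ and $\delta\in(0,1)$.*

(a) *If $h\ge0$, $\rho\ge\sigma_j$ and $\|y-z\|\le\rho+h$, then $K_j(y,\bar B_\rho(z))\ge c_n\exp\{-(h/\sigma_j+2)^2/2\}$, where $c_n\in(0,1]$ depends only on $n$.*

(b) *For $b\ge0$, $\int e^{b\|q-y\|}K_j(y,dq)\le C_\delta\exp\{(1+\delta)b^2\sigma_j^2/2\}$, where $C_\delta\ge1$ depends only on $\delta$ and $n$.*

(c) *Let $F\subset G\subset Q$, with $F$ compact and $G$ relatively open. There is a bounded $\psi\ge0$, at least $1$ on $F$ and zero off $G$, such that $K_j\psi\ge(1-\delta)\psi$ on $Q$ for all large $j$.*

*Proof.* Write $\sigma=\sigma_j$ and let $\xi$ be standard normal.

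(a) Take $y'$ on the segment $[y,z]$ with $\|y'-z\|=\min(\|y-z\|,\rho-\sigma)$. The ball $\bar B_\sigma(y')$ lies in $\bar B_\rho(z)$ and within distance $h+2\sigma$ of $y$. One of its orthants lies in $Q$. Integrate the lower density bound over that orthant.

(b) Use $b\sigma\|\xi\|\le(1+\delta)b^2\sigma^2/2+\|\xi\|^2/(2+2\delta)$ and the upper density bound.

(c) The kernel is a product over coordinates. By taking products and then finite sums, it suffices to treat, for $n=1$, the trapezoid
$$\psi(y)=\min\{1,(2-|y-x|/w)_+\}.$$
Here $x\in[-1,1]$, and $w$ is so small that $[x-3w,x+3w]$ contains no endpoint of $[-1,1]$ other than possibly $x$. Where $\psi\ge1/2$, use the uniform convergence $K_j\psi\to\psi$. If $0<\psi(y)<1/2$, then $[y-w/2,y+w/2]$ lies in $[-1,1]$ and $\psi$ is convex on it. By symmetry of $\varphi_\sigma$, we get $K_j\psi(y)\ge\psi(y)\,\mathbb P(|\sigma\xi|\le w/2)$. □

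## 3. Convergence theory

3.1. **The reach of a sampler.** The weights enter the criterion only through the amount they leave to the worst points.

**Definition 3.1** (Tail and reach)**.** *Let $u=(u_j)$ be a deterministic nonincreasing sequence in $[0,1]$. The sampler has* lower tail $u$ *if $\alpha^j_j\ge cu_j/j$. It has* upper tail $u$ *if, for some $\theta\in(0,1)$, $\alpha^j_i\le Cu_j/j$ for all $i>\theta j$. Each inequality is required a.s. for all $j$ beyond a deterministic index, with constants that may depend on $r$. The sampler has* tail $u$ *if both hold.*

*With $\lambda_j=\log(e/u_j)\in[1,\infty]$ and $0\cdot\infty=0$, put*
$$L_j=\max_{p\in\{1,2,\dots\}}p\,\bigl(\log j-(p-1)\lambda_j\bigr).$$
*The* reach *of $(\sigma,u)$ is*
$$R=\begin{cases}\infty,&\text{if }\sum_j\sigma_ju_j/j=\infty,\\[2pt]\limsup_j\sigma_j\sqrt{2L_j},&\text{otherwise.}\end{cases}$$

The series measures how far a single lineage can creep by steps of ordinary size. The second case describes rare bursts. Roughly $j\,u_j^{p-1}e^{-D^2/(2p\sigma_j^2)}$ chains of $p$ jumps cover a distance $D$ around time $j$, and $\sigma_j\sqrt{2L_j}$ is about the largest $D$ for which some $p$ makes this number exceed one.

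**Lemma 3.2.** *Let $t=\log j$.*

(a) *$L_j\ge\max\{t,t^2/(4\lambda_j)\}$, and every maximizing $p$ satisfies $(p-1)\lambda_j\le t/2$. If $\lambda_j=o(t)$, then $L_j\sim t^2/(4\lambda_j)$.*

(b) *If $\sum_j\sigma_ju_j/j<\infty$ and $u_j\not\to0$, then $\sum_j\sigma_j/j<\infty$, $\sigma_j\log j\to0$ and $R=0$.*

*Proof.* (a) The case $\lambda_j=\infty$ is immediate. Otherwise the choices $p=1$ and $p=\lceil t/(2\lambda_j)\rceil$ give the lower bounds. The difference between the terms for $p$ and $p-1$ is $t-2(p-1)\lambda_j$, which gives the second claim. Maximizing over real $p$ gives $L_j\le(t+\lambda_j)^2/(4\lambda_j)$, and hence the third.

(b) The sequence $u$ is bounded below, so $\sum_j\sigma_j/j<\infty$. By monotonicity, $\sigma_j\sum_{\sqrt j\le i\le j}1/i\to0$. Finally, (a) gives $L_j\le t(1+t/2)$. □

**Theorem 3.3** (Optimality within the reach)**.** *Suppose a rank-monotone sampler has lower tail $u$, and let $R$ be the reach of $(\sigma,u)$. Almost surely there is $x\in Q$ such that $r(x)=Y_\infty$ and $r\le r(x)$ on $B_R(x)\cap Q$.*

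The proof needs a large supply of parents near the best level. Monotonicity alone provides it.

**Lemma 3.4** (Takeover)**.** *For every rank-monotone sampler, almost surely, $\alpha^j(r>y)=j^{-o(1)}$ for every $y<Y_\infty$.*

*Proof.* Fix rational levels $y_0>y_1>\dots>y_k$ and a rational $\delta\in(0,1/3)$, and work on $\{Y_\infty>y_0\}$. For $1\le l\le k$, take $\psi_l$ from Lemma 2.1(c) with $F=\{r\ge y_{l-1}\}$ and $G=\{r>y_l\}$. Put
$$S^l_j=\sum_{i\le j}\psi_l(q^i),\qquad\hat S^l_j=\sum_{j_0\le i<j}\mathbb E[\psi_l(q^{i+1})\mid\mathcal F_i].$$
For large $j$,
$$\hat S^l_{j+1}-\hat S^l_j\ge(1-\delta)\sum_i\alpha^j_i\,\psi_l(q^j_{[i]}).\tag{3}$$
The best point eventually contributes at least $(1-\delta)/j$, so $\hat S^l_j\to\infty$. A sum of uniformly bounded nonnegative adapted variables is a.s. asymptotic to the sum of their conditional means when the latter diverges [14]. Hence $S^l_j/\hat S^l_j\to1$. For large $j$ we have two estimates.

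- If $\alpha^j(r>y_l)\le\delta$, some point of value at most $y_l$ has weight at least $(1-\delta)/j$. So does every better point, and (3) is at least $(1-3\delta)\hat S^l_j/j$.
- If $\alpha^j(r>y_{l-1})>\delta$, then (3) is at least $\delta/2$.

In either case $X^l_j=\min(\hat S^l_j,\delta j/2)$ satisfies
$$X^l_{j+1}\ge X^l_j\Bigl(1+\frac{1-3\delta}{j}\Bigr).$$
Since $\alpha^j(r>y_l)$ is nondecreasing in $l$, at most one $l$ falls under neither case at a given step, and for that $l$ we still have $X^l_{j+1}\ge X^l_j$. Therefore $\prod_lX^l_j\ge c\,j^{(k-1)(1-3\delta)}$ for large $j$, with a random $c>0$. Consequently
$$\max_lS^l_j\ge c\,j^{(1-1/k)(1-3\delta)}.$$
Each $S^l_j$ is at most a constant times the number of points with value above $y_k$. By (1), that number is at most $j\,\alpha^j(r>y_k)$. To finish, choose $y<y_k<y_0<Y_\infty$ with $k$ large and $\delta$ small. □

*Proof of Theorem 3.3.* **Divergent series.** Fix $z\in Q$ and $\rho>0$, and let $\Delta_j=\min_{i\le j}\|q^i-z\|$. Suppose $j$ is large and $\Delta_j>\rho$. The point nearest to $z$ is the parent with probability at least $cu_j/j$. By Lemma 2.1(a), its offspring is within $\Delta_j-\sigma_j$ of $z$ with probability bounded below. Thus
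$$\mathbb E[\Delta_j-\Delta_{j+1}]\ge c\,\frac{\sigma_ju_j}{j}\,\mathbb P(\Delta_\infty>\rho).$$
The left side is summable, so $\mathbb P(\Delta_\infty>\rho)=0$. The sampled points are therefore a.s. dense, and $Y_\infty=r^*$.

**Convergent series.** For $R=0$ the assertion follows from compactness. Let $R>0$, so that $\lambda_j\to\infty$ by Lemma 3.2(b). Fix a finite set $Z\subset Q$ and numbers $\rho>0$ and $0<D<R_1<R$. Put $f=\operatorname{dist}(\cdot,Z)$ on $Q$ and $\delta=(1-D^2/R_1^2)/4$. We claim that the following event is null:
$$\alpha^j(f\le\rho+D)\ge j^{-\delta}\text{ for all large }j,\quad\text{and}\quad f(q^j)>\rho\text{ for all }j.\tag{4}$$

Let $J\to\infty$ along indices with $2\sigma_J^2L_J\ge R_1^2$. Put $t=\log J$, let $p$ attain $L_J$, and put $t'=t-(p-1)\lambda_J$. Lemma 3.2(a) gives $t'\ge t/2$ and $p=o(t)$. Also
$$\frac1{\sigma_J}\le\frac{\sqrt{2pt}}{R_1}=o(t),\qquad\frac{D^2}{2p\sigma_J^2}\le\frac{D^2}{R_1^2}\,t'.$$

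For $0\le l\le p$ define
$$G_l=\{f\le\rho+D(1-l/p)\},\qquad J_l=\lfloor2^{l-p}J\rfloor.$$
Then $J_0=J^{1-o(1)}$. For $l\ge1$, stage $l$ consists of the steps $J_{l-1}\le j<J_l$, of which there are at least $J_l/2$. At these steps $\sigma_J\le\sigma_j\le\min(\rho,1)$. By Lemma 2.1(a), a parent in $G_{l-1}$ has its offspring in $G_l$ with probability at least
$$\omega=c_n\exp\Bigl\{-\tfrac12\bigl(D/(p\sigma_J)+2\bigr)^2\Bigr\}.$$

Let $c_0\le1$ be a lower-tail constant, and set
$$N_1=J_1J^{-\delta}\omega/4,\qquad N_l=N_{l-1}\,c_0u_J\,\omega/4\quad(2\le l\le p).$$
These numbers decrease in $l$, and
$$\log N_p=t'-\delta t-\frac{D^2}{2p\sigma_J^2}+o(t)\ge\delta t-o(t).$$

In stage 1, call a step successful if it lands in $G_1$ or if the weight bound in (4) fails at that step. Each step succeeds with conditional probability at least $J^{-\delta}\omega$. In stage $l\ge2$, a success is a landing in $G_l$. If $G_{l-1}$ already holds $N_{l-1}$ points, each step succeeds with conditional probability at least $N_{l-1}c_0u_J\omega/J_l$. In both cases the number of successes dominates a binomial variable of mean at least $2N_l$. By Chernoff's bound it is below $N_l$ with probability at most $e^{-N_l/4}$.

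Hence the probability that the weight bound holds for all $j\ge J_0$ while $G_p$ is never visited is at most $pe^{-N_p/4}\to0$. This proves the claim.

Discard the null events (4) for all rational $Z,\rho,D,R_1$, together with that of Lemma 3.4. Suppose the conclusion fails at a remaining outcome. Then every point of the nonempty compact set $\{r=Y_\infty\}$ is at distance less than $R$ from a rational point of larger value. By compactness there are rational $Z$, $\rho$ and $D<R_1<R$ such that $f<D$ on $\{r=Y_\infty\}$ and $r>Y_\infty$ on $\{f\le\rho\}$. For some $y<Y_\infty$ we also have $f<D$ on $\{y\le r\le Y_\infty\}$. No sampled point has value above $Y_\infty$, so Lemma 3.4 places the outcome in (4), a contradiction. □

3.2. **Sharpness and the critical width.** The radius in Theorem 3.3 cannot be increased.

**Proposition 3.5** (Trapping beyond the reach)**.** *Suppose a rank-monotone sampler has upper tail $u$, and let $R$ be the reach of $(\sigma,u)$. Let $s$ be a nondegenerate peak that is the only maximizer of $r$ on $\bar B_D(s)\cap Q$ for some $D>R$. With positive probability, $q^j\in\bar B_D(s)$ for every $j$.*

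The proof is in Appendix A. Define the *critical width* of a nonconstant objective by
$$d^*=\sup\bigl\{\operatorname{dist}(x,\{r>r(x)\}):r(x)<r^*\bigr\}.$$

**Corollary 3.6** (Critical width)**.** *Let a rank-monotone sampler have tail $u$. If $R>d^*$, then $Y_\infty=r^*$ a.s. If $R<d^*$ and the non-global local maximizers of $r$ are nondegenerate peaks with distinct values, then $\mathbb P(Y_\infty<r^*)>0$.*

*Proof.* The first statement follows from Theorem 3.3. For the second, choose a non-global point $s$ and a number $D$ with $R<D<\operatorname{dist}(s,\{r>r(s)\})$. Every point of $\bar B_D(s)\cap Q$ with value $r(s)$ is a non-global local maximizer. Hence $s$ is the only such point, and Proposition 3.5 applies. □

**Corollary 3.7** (Universal convergence)**.** *A rank-monotone sampler that has tail $u$ on every continuous objective is universally convergent if and only if $R\ge2\sqrt n$.*

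*Proof.* If $R\ge2\sqrt n$, then $B_R(x)\cap Q$ is dense in $Q$ for every $x\in Q$, and Theorem 3.3 applies. Otherwise choose $D>R$ and interior points $s,q^*$ with $\|s-q^*\|>D$. Let $r$ be the sum of two smooth bumps with disjoint supports: a nondegenerate one of height $1$ at $s$, and one of height $2$ at $q^*$ supported outside $\bar B_D(s)$. Apply Proposition 3.5. □

3.3. **Which schedules can be rescued.** The next result requires no tail hypothesis.

**Corollary 3.8** (The limit of rank-monotone weights)**.** *If $\sum_j\sigma_j/j=\infty$, recycled AGM is universally convergent for some rates $u_j\downarrow0$. If $\sum_j\sigma_j/j<\infty$, every rank-monotone sampler stays forever, with positive probability, in any given neighborhood of any nondegenerate peak. In that case none is universally convergent.*

*Proof.* In the first case choose $u_j\downarrow0$ so slowly that $\sum_j\sigma_ju_j/j=\infty$. In the second, (1) shows that every rank-monotone sampler has upper tail $u\equiv1$. The corresponding reach is zero by Lemma 3.2(b), so Proposition 3.5 applies with every sufficiently small $D>0$. □

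For the log-decay schedule, Corollary 3.7 gives Table 1, in which
$$\Lambda(\tau)=\max_{p\in\{1,2,\dots\}}p\,\bigl(1-(p-1)(\tau-1)\bigr).$$

| Weights | Tail $u_j$ for large $j$ | Universally convergent if and only if |
|---|---|---|
| Equal on the best $M$, or on the best $\lceil\gamma j\rceil$ with $0<\gamma<1$ | $0$ | $g<\frac12$, or $g=\frac12$ and $a^2\ge2n$ |
| $\alpha^j_i\propto i^{-\tau}$, $\tau>1$ | $j^{1-\tau}$ | $g<\frac12$, or $g=\frac12$ and $\Lambda(\tau)a^2\ge2n$ |
| Recycled AGM, $0<\beta<1$ | $e^{-(\log j)^\beta}$ | $g<1-\frac\beta2$, or $g=1-\frac\beta2$ and $a^2\ge8n$ |
| $\alpha^j_i\propto1/i$ | $1/\log j$ | $g<1$ |
| Recycled AGM | $1/\log\log j$ | $g\le1$ |
| $\alpha^j_i\propto i^{-\tau}$, $0\le\tau<1$ | $1$ | $g\le1$ |

TABLE 1. Exact thresholds for $\sigma_j=a/(\log j)^g$ with $a,g>0$.

To verify the table, put $t=\log j$. In the first four rows the series in Definition 3.1 converges, and $L_j$ is asymptotic to $t$, $\Lambda(\tau)t$, $t^{2-\beta}/4$ and $t^2/(4\log t)$, respectively. In the last two rows the series diverges for $g\le1$, while $R=0$ for $g>1$.

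The first row contains Lee's threshold. It also shows that a TPE-style quantile elite, used without prior or candidate ranking, does not move that threshold even if it retains 99% of the history. In the second row, $\Lambda(\tau)=1$ for $\tau\ge3/2$. As $\tau$ decreases, the best crossing gains one stepping stone at each value $\tau=1+1/(2k)$, $k=1,2,\dots$. The third row realizes every critical exponent in $(1/2,1)$.

*Remark 3.9* (There is no hidden floor). A persistent floor in the sense of [1] is a non-summable deterministic sequence that a.s. bounds the sampling densities from below on $Q$. With positive probability the first $j$ points all lie in $B_{1/2}(0)$. The next density is then at most $C\sigma_j^{-n}e^{-1/(32\sigma_j^2)}$ outside $B_{3/4}(0)$. This bound is summable for $g>1/2$, so the convergent samplers of Table 1 in that range have no persistent floor.

3.4. **The cost of recycling.** A vanishing recycling rate has no first-order effect on the final approach.

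**Proposition 3.10** (Limit law of the gap)**.** *Consider recycled AGM with $u_j\downarrow0$, allowing $u\equiv0$, and a log-decay schedule with $R\ge2\sqrt n$. Suppose $r$ has a unique global maximizer $q^*$, which is a nondegenerate peak with Hessian $-H$. For every $x>0$,*
$$\mathbb P\bigl(r^*-Y_J>x\,\sigma_J^2J^{-2/n}\bigr)\longrightarrow e^{-\nu},\qquad\nu=\frac{x^{n/2}}{\Gamma(1+n/2)\sqrt{\det H}}.$$

*Proof.* Put $G=r^*-r$. Near $q^*$ this function is convex, with $G(q)\asymp\|q-q^*\|^2$ and $\|\nabla G(q)\|\le C\|q-q^*\|$. Fix $\eta>0$. We first show that, for large $j$, the offspring $q$ of a parent $y$ near $q^*$ satisfies
$$G(q)\le\max\{\eta\sigma_j^2,\;G(y)-c\sigma_j^2\}\tag{5}$$
with probability bounded below.

If $\|y-q^*\|\le\sigma_j$, then (5) holds on a ball of radius $c'\sigma_j$ about $q^*$. Otherwise move from $y$ a distance $\sigma_j$ toward $q^*$. By convexity this lowers $G$ by at least $c\sigma_j\|y-q^*\|$. By the gradient bound, half of this gain persists on a ball of radius $c'\sigma_j$. In both cases the ball has probability bounded below.

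The best point tends to $q^*$ by Corollary 3.7, and eventually has weight at least $1/(2M)$. By the martingale strong law, a.s. for large $J$, at least $c''J$ steps in $[J/2,J)$ use it as parent and achieve (5). Only $O(\sigma_J^{-2})=o(J)$ steps can lower the best gap by $c\sigma_J^2$. So at least $M$ points have gap at most $\eta\sigma_{\lfloor J/2\rfloor}^2$. Since $\eta$ is arbitrary, the best $M$ points are a.s. within $o(\sigma_J)$ of $q^*$.

The set $F_J=\{G\le x\sigma_J^2J^{-2/n}\}$ has diameter $o(\sigma_J)$ and volume asymptotic to $(2\pi)^{n/2}\sigma_J^n\nu/J$. Let $p_j=\mathbb P(q^{j+1}\in F_J\mid\mathcal F_j)$ for $0\le j<J$. Then $p_j\le C/J$, and a.s. $Jp_j\to\nu$ uniformly over $J/\log J\le j<J$. Thus $\Pi_J=\prod_{j<J}(1-p_j)$ tends a.s. to $e^{-\nu}$, and for large $J$ it is bounded below by a positive constant. Successive conditioning gives
$$\mathbb E\bigl[\Pi_J^{-1}\mathbf 1\{q^1,\dots,q^J\notin F_J\}\bigr]=1,$$
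and bounded convergence completes the proof. □

Among universally convergent log-decay schedules, the best order of the gap for AGM is therefore $J^{-2/n}(\log J)^{-1}$. Recycling at rate $1/\log\log j$ permits $g=1$ and gives $J^{-2/n}(\log J)^{-2}$.

## 4. Discussion and conclusion

The threshold $g=1/2$ belongs to samplers that cross a valley in a bounded number of jumps. Giving weight to discarded points allows longer chains, and so provides exploration without any draw from a global prior. The reach measures this effect exactly, and the condition $\sum_j\sigma_j/j=\infty$ marks its limit.

For uniform weights the results also describe the truncated Gaussian kernel urn. Its points are a.s. dense in $Q$ when this series diverges. Otherwise they stay in any prescribed interior ball with positive probability. This complements the compact-support results of [10, 11], which allow more general kernels on Euclidean space.

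The results are asymptotic, and we make no claim about performance at practical budgets. The gain in Section 3.4 is logarithmic, and a sampler with a uniform component can use faster schedules than those allowed here. For a fixed objective we leave the case $R=d^*$ undecided. Weights with no two-sided tail, such as tournament selection, are covered by Corollary 3.8 and by the one-sided results, which need not match.

## Appendix A. Proof of Proposition 3.5

We first show that most of the history stays near $s$, so that every other point has small weight. We then bound how far the descendants of those other points travel.

*Setup.* Since $R<\infty$, the series $\sum_j\sigma_ju_j/j$ converges. Choose $\varepsilon>0$ and $R_1$ with
$$R<R_1<D':=D-3\varepsilon.$$
Take $\varepsilon$ so small that $\bar B_{2\varepsilon}(s)\subset Q$ and $r$ is $C^2$ on this ball, with no critical point other than $s$. Choose $v_0>0$ such that
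$$\{q\in\bar B_D(s)\cap Q:r(q)\ge r(s)-2v_0\}\subset B_\varepsilon(s).$$
Put $U=\{q\in B_\varepsilon(s):r(q)>r(s)-2v_0\}$.

Let $\chi$ be smooth and nondecreasing, equal to the identity up to $v_0$ and constant from $2v_0$ on. Define $v=\chi(r(s)-r)$ on $B_\varepsilon(s)$ and $v=\chi(2v_0)$ elsewhere. Then $v\ge0$ is $C^2$ on $\mathbb R^n$, and $v=\chi(r(s)-r)$ throughout $\bar B_D(s)\cap Q$. For large $j$,
$$K_jv\le v+C\sigma_j^2\quad\text{on }Q.\tag{6}$$
On $B_\varepsilon(s)$ this follows from Taylor's formula, because the normalizer there is $1-O(\sigma_j^2)$. Elsewhere $v$ takes its maximum value.

With $\theta$ from the upper tail, put
$$v_1=\frac{(1-\theta)v_0}{12},\qquad V_j=\frac1j\sum_{i\le j}v(q^i),\qquad T=\inf\{j:q^j\notin\bar B_D(s)\}.$$
The event $E_N=\{v(q^i)<v_1\text{ for all }i\le N\}$ has positive probability, since each kernel density is bounded below on $Q$. Write $\mathbb P_N=\mathbb P(\,\cdot\mid E_N)$. We show that $\mathbb P_N(T=\infty)\to1$ as $N\to\infty$.

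*Step 1: most points stay near the peak.* We claim that
$$\mathbb P_N(V_j\le3v_1\text{ for all }N\le j<T)\to1.\tag{7}$$
For $j<T$, the values $v_{[i]}=v(q^j_{[i]})$ are nondecreasing in $i$. Summation by parts and (1) give
$$\Gamma_j:=V_j-\sum_i\alpha^j_iv_{[i]}=\sum_{k<j}\Bigl(\frac{j-k}{j}-\sum_{i>k}\alpha^j_i\Bigr)(v_{[k+1]}-v_{[k]})\ge0,\tag{8}$$
with every term nonnegative. By (6),
$$\mathbb E[V_{j+1}-V_j\mid\mathcal F_j]\le\frac{C\sigma_j^2-\Gamma_j}{j+1}.\tag{9}$$

If $u_j\not\to0$, Lemma 3.2(b) shows that the positive parts of these drifts sum to $o(1)$ over $N\le j<T$.

Suppose instead that $u_j\to0$. We show that, with probability tending to one, the drift is nonpositive whenever $2v_1\le V_j\le3v_1$. Let $m=\lceil\theta j\rceil$. For large $N$, the upper tail and (8) give
$$\Gamma_j\ge\frac1{2j}\sum_{i>m}(v_{[i]}-v_{[m]}).\tag{10}$$
It remains to rule out that the values cluster much more tightly than $\sigma_j$.

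Cover the compact set $\{v_1/2\le v\le3v_0/4\}$ by finitely many cubes, on each of which one partial derivative of $v$ is bounded away from zero. Integrating first along that coordinate gives
$$K_k\bigl(y,\{|v-w|\le\zeta\sigma_k\}\bigr)\le C_1\zeta$$
for large $k$, uniformly in $y\in Q$, $w\in[v_1,v_0/2]$ and $\zeta\in(0,1)$. Thus the variables
$$\xi_k=\frac1k\#\bigl\{i\le k:v(q^i)\in[v_1,v_0/2],\ |v(q^{k+1})-v(q^i)|\le\zeta\sigma_k\bigr\}$$
lie in $[0,1]$ and have conditional means at most $C_1\zeta$. Fix $\zeta$ with $2\sqrt{C_1\zeta}<(1-\theta)/4$. By Azuma's inequality and a union bound, with $\mathbb P_N$-probability tending to one,
$$\sum_{N\le k<j}\xi_k\le2C_1\zeta j\quad\text{for all }j>N.$$

On this event, suppose a subinterval of $[v_1,v_0/2]$ of length $\zeta\sigma_j$ contains $h$ of the first $j$ values. None of them has index at most $N$, and each pair contributes at least $1/j$ to the sum. Hence $h(h-1)\le4C_1\zeta j^2$, so $h\le(1-\theta)j/4$ for large $N$.

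Now let $2v_1\le V_j\le3v_1$. Then $v_{[m]}\le3v_1/(1-\theta)=v_0/4$. If $v_{[m]}<v_1$, (10) gives $\Gamma_j\ge(V_j-v_{[m]})/2\ge v_1/2$. Otherwise, at least $(1-\theta)j/2$ ranks $i>m$ have $v_{[i]}>v_{[m]}+\zeta\sigma_j$, and $\Gamma_j\ge(1-\theta)\zeta\sigma_j/4$. In both cases (9) is nonpositive for large $N$.

Finally, whether or not $u_j\to0$, the martingale part of $V_j$ has increments $O(1/j)$. By Doob's inequality its oscillation after time $N$ is at most $v_1/2$ with probability tending to one. Suppose $V$ first exceeds $3v_1$ at a time $j_2<T$. Since $V_N<v_1$, there is a last time $j_1\in[N,j_2)$ with $V_{j_1}\le2v_1$. On the events above, summing the increments from $j_1+1$ to $j_2$ gives
$$V_{j_2}\le2v_1+O(1/N)+o(1)+v_1/2<3v_1,$$
a contradiction. This proves (7).

*Step 2: families.* Call step $j\ge N$ *regular* if $j<T$ and $V_k\le3v_1$ for all $N\le k\le j$. At a regular step at most $(1-\theta)j/4$ points lie outside $U$, because $v\ge v_0$ there. These points occupy the last ranks, so each has weight at most $C_0u_j/j$, where $C_0$ is the upper-tail constant.

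If the parent at a regular step $i$ lies in $U$, its offspring founds *family $i$* and forms generation 1. If the parent at a regular step lies outside $U$, the offspring joins the parent's family, one generation later. The first $N$ points lie in $U$, so every point produced at a regular step belongs to a family.

Fix $\delta\in(0,1/5]$ so small that
$$\kappa:=\frac{D'^2}{(1+\delta)R_1^2}\ge1+45\delta.$$
By (7), it suffices to prove, uniformly in large $N\le i$, that
$$\mathbb P_N\bigl(\text{family }i\text{ has a member outside }\bar B_D(s)\bigr)\le i^{-1-\delta+o(1)},\tag{11}$$
since the sum of these bounds over $i\ge N$ tends to zero.

Take $N$ so large that $2\sigma_j^2L_j\le R_1^2$ for $j\ge N$. Fix $i\ge N$ and put $t=\log i$ and $\lambda=\lambda_i$. The steps $j>i$ with $\sigma_j>\varepsilon/(3t)$ form a finite, possibly empty, interval $(i,i']$. Call them *early*, and put
$$W=\sum_{i<j\le i'}C_0u_j/j.$$

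If $u_j\not\to0$, there are no early steps for large $N$, by Lemma 3.2(b). If $u_i=0$, then again $W=0$. In the remaining case, Lemma 3.2(a) gives, for early $j$,
$$\lambda_j\ge\frac{\sigma_j^2(\log j)^2}{2R_1^2}\ge c\Bigl(\frac{\log j}{t}\Bigr)^2.$$
Since also $\lambda_j\ge\lambda$,
$$W\le Ce^{-(1-\delta)\lambda}\sum_{j>i}\frac1j\,e^{-\delta c(\log j/t)^2}\le Ct\,e^{-(1-\delta)\lambda}.$$
Define $w=C_\delta We^{(1-2\delta)\lambda}$, with $w=0$ when $W=0$. In every case $W\le w=o(t)$.

*Step 3: early steps.* Consider a member of generation $p$ that is produced by step $i'$ and lies farther than $D-2\varepsilon$ from $s$. It ends a chain of $p$ jumps, made at steps $i<j_2<\dots<j_p\le i'$, whose lengths total more than $D'$.

At step $j_l$ the required parent is chosen with conditional probability at most $C_0u_{j_l}/j_l$. Condition successively, apply Lemma 2.1(b) with $b=D'/((1+\delta)p\sigma_i^2)$, use Markov's inequality, and sum over the steps. The expected number of such members is at most
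$$\frac{W^{p-1}}{(p-1)!}\,C_\delta^p\exp\Bigl\{-\frac{D'^2}{2(1+\delta)p\sigma_i^2}\Bigr\}\le C_\delta\frac{w^{p-1}}{(p-1)!}\exp\Bigl\{-(1-2\delta)x-\frac{\kappa L_i}{p}\Bigr\},$$
where $x=(p-1)\lambda$. When $W=0$, only $p=1$ occurs. We claim that
$$(1-2\delta)x+\kappa L_i/p\ge(1+\delta)t.\tag{12}$$

If $x>2t$, this follows from $\delta\le1/5$. If $x\le2t$, then $p\le1+2t/\lambda$, and Lemma 3.2(a) gives
$$\frac{L_i}{p}\ge t\,\frac{\max\{1,t/(4\lambda)\}}{1+2t/\lambda}\ge\frac t9.$$
Also $L_i/p\ge t-x$ by definition. The left side of (12) is therefore at least $(x-4\delta t)+(t-x)+5\delta t=(1+\delta)t$, as claimed.

Summing over $p$, the family leaves $\bar B_{D-2\varepsilon}(s)$ by step $i'$ with probability at most $C_\delta e^wi^{-1-\delta}$. The same count without the distance condition bounds its expected size after step $i'$ by $e^W$.

*Step 4: later steps.* For $j>i'$, let $\mathcal G_j$ be the set of family members among $q^1,\dots,q^j$. Put $C_2=eC_0C_\delta$ and define a moving radius by
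$$D_{i'+1}=D-\varepsilon,\qquad D_{j+1}=D_j+C_2\sigma_ju_j/j.$$
The series converges, so $D_j\le D$ for all $j>i'$ once $N$ is large. Let
$$\Psi_j=\sum_{q\in\mathcal G_j}\exp\bigl\{-(D_j-\|q-s\|)_+/\sigma_j\bigr\}.$$
Since $\sigma_{j+1}\le\sigma_j$,
$$\Psi_{j+1}\le\sum_{q\in\mathcal G_{j+1}}\exp\bigl\{-(D_{j+1}-\|q-s\|)/\sigma_j\bigr\}.$$
While $\Psi_j<1$, all members lie in $B_{D_j}(s)$, so the positive parts in $\Psi_j$ can be dropped. Each member adds a child to the family with probability at most $C_0u_j/j$. Lemma 2.1(b) with $b=1/\sigma_j$ then gives
$$\mathbb E[\Psi_{j+1}\mid\mathcal F_j]\le\Psi_j\,(1+C_2u_j/j)\,e^{-C_2u_j/j}\le\Psi_j.$$
Thus $\Psi$, stopped when it first becomes at least $1$, is a nonnegative supermartingale.

If the family has stayed in $\bar B_{D-2\varepsilon}(s)$ through step $i'$, then $\sigma_{i'+1}\le\varepsilon/(3t)$ gives $\Psi_{i'+1}\le|\mathcal G_{i'+1}|\,i^{-3}$. A later exit from $\bar B_D(s)$ forces $\Psi\ge1$. By the maximal inequality, the probability of staying through step $i'$ and exiting later is at most $e^Wi^{-3}$.

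Adding the bounds of Steps 3 and 4 and using $W\le w=o(\log i)$ proves (11). □
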